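\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\IMDP}{\ensuremath{\mathrm{IM}^{\mathrm{dp}}}}
\newcommand{\PIM}{\ensuremath{\mathrm{pIM}^{\mathrm{dp}}}}
\newcommand{\IIM}{\ensuremath{\mathrm{iIM}^{\mathrm{dp}}}}
\newcommand{\ER}{\ensuremath{\exists\mathbb{R}}}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\DDD}{\mathcal{D}}
\newcommand{\III}{\mathcal{I}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\QQQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{On the Cost of Accurate Demographic Parity\\ under Randomized Seeding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Becker, D'Angelo, and Ghobadi proposed to maximize the spread of information in a network subject to all communities having the same expected coverage. In their two randomized problems, the seeds come from an arbitrary lottery or are chosen independently, and the user may specify a tolerated violation of parity. We determine what a small tolerance costs. For $n$ nodes, $m$ communities, and budget $k$, we give randomized algorithms for both problems that obtain a $1-\eps$ fraction of the best fair spread with additive violation $\eps$, in time $(n/\eps)^{O(k/\eps)}\poly(m)$. We show that this exponent is essentially optimal. Under the randomized Satisfiability Hypothesis, it cannot be lowered to $O((k/\eps)^{1-\xi})$ for any $\xi>0$, even if any constant fraction of the spread is acceptable, and even if $k=1$. At tolerance zero the two problems separate. A fair lottery with positive spread always exists. For independent seeding, on networks whose edges all have probability one, deciding existence is complete for the existential theory of the reals, already with two communities and $k=1$. Finally, a finite price of fairness is at most $n$ for two communities, but with three communities and independent seeding it can be finite and as large as $2^{2^{\Omega(n^{1/3})}}$.
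\end{abstract}

\section{Introduction}
A campaign that spreads information through a social network can serve some communities much better than others. \emph{Demographic parity} forbids this: the expected fraction of informed members has to be the same in every community. Becker, D'Angelo, and Ghobadi~\cite{BDG23} added this requirement as a constraint to influence maximization~\cite{KKT15}. A single seed set rarely meets it, so besides the deterministic problem \IMDP{} they introduced two randomized ones. In \PIM{} the seed set is drawn from an arbitrary lottery, and in \IIM{} every node is seeded independently. In both, the expected number of seeds is at most $k$.

A main argument for treating fairness as a constraint is that the user decides how much disparity is acceptable. Accordingly, the heuristics of~\cite{BDG23} take an additive tolerance as input. They have no guarantee on the spread, however. The hardness results of~\cite{BDG23} for the randomized problems do not say whether such a guarantee is possible for small budgets. They use a growing budget and a single community, so the parity constraint plays no role in them.

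This leaves open what it costs to make the tolerance small. The question is of interest already for $k=1$, where the deterministic problem has only $n+1$ candidate solutions and any difficulty in the search comes from randomization.

\subsection{Our contribution}
We first determine the running time needed for tolerance $\eps>0$. Assume the randomized Satisfiability Hypothesis, which says that 3SAT with $N$ clauses requires time $2^{N^{1-o(1)}}$. Then, for both randomized problems and every $\xi>0$, no algorithm obtains a constant fraction of the best fair spread with violation $\eps$ in time
\[
2^{\poly(k/\eps)}\cdot n^{O((k/\eps)^{1-\xi})}
\]
(Theorem~\ref{thm:lower}). This holds for every fixed $k$. It also holds for $\eps=1/k$, so budget and accuracy multiply in the exponent rather than add. We complement the bound with randomized algorithms that obtain a $1-\eps$ fraction of the best fair spread in time $(n/\eps)^{O(k/\eps)}\poly(m)$, where $m$ is the number of communities (Theorem~\ref{thm:upper}). For \IMDP{}, enumeration and sampling give the same guarantee in time $n^{O(k)}\poly(m/\eps)$. Passing from ex-post to ex-ante parity thus costs essentially a factor $1/\eps$ in the exponent.

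We also study tolerance zero. With independent seeding, one parity constraint can express a whole system of quadratic equations (Theorem~\ref{thm:universal}). As a consequence, on networks with edge probabilities one, it is \ER-complete to decide whether \IIM{} has any solution other than seeding nobody, even for two communities and $k=1$ (Theorem~\ref{thm:er}).

The same construction shows how far the $\Omega(n)$ bound on the price of fairness in~\cite{BDG23} can be improved. Among instances where the price is finite, that bound is tight for seed sets, for lotteries, and for independent seeding with two communities. For independent seeding with three communities, the price can be finite and doubly exponential (Theorem~\ref{thm:pof}). The results for tolerance zero do not use the Satisfiability Hypothesis.

\subsection{Related Work}
The closest work is~\cite{BDG23}. It shows that \IMDP{} has no polynomial-time bicriteria approximation unless $\mathrm P=\mathrm{NP}$, that \PIM{} is NP-hard, and that \IIM{} is NP-hard to approximate beyond $1-1/e$. It also states an algorithm for a sampled version of \IIM{} that loses a factor $1-1/e$ in both spread and parity.\footnote{We do not use this result. Its proof (Lemma~5.2 there) compares the optimum of a linearized program with a fair optimum that need not be feasible for that program, and we could not verify this step.} The two forms of randomization go back to Becker et al.~\cite{BDGG22}, who studied the maximin criterion of Fish et al.~\cite{Fish19} and Tsang et al.~\cite{Tsang19}. That criterion only bounds coverages from below, whereas parity also bounds them from above. Parity with an additive tolerance is considered by Farnadi, Babaki, and Gendreau~\cite{FBG20} and by Rahmattalabi et al.~\cite{Rah21}. Fang et al.~\cite{Fang26} recently studied demographic parity in influence blocking. We are not aware of earlier running time lower bounds in terms of the tolerance.

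A single polynomial of fixed degree can be optimized over the simplex by a polynomial-time approximation scheme~\cite{KLP06}. For many simultaneous constraints, the sampling method of Lipton, Markakis, and Mehta~\cite{LMM03} and its generalizations~\cite{DFMS18,BCCF26} give quasi-polynomial schemes. In our setting, the union bound behind this method would put a factor $\log m$ in the exponent. Our algorithm for \IIM{} avoids this factor. It combines reverse reachable sets~\cite{BBCL14}, tangent approximations as in the concave-convex procedure~\cite{YR03}, and multiplicative updates analyzed by relative entropy~\cite{Csi75,Lit88}. The idea of describing an unknown object by the few corrections that a learner needs appears, for example, in Aaronson~\cite{Aar05}.

Our running time lower bound starts by grouping a gap instance of 3SAT into a few large blocks. This step is standard in parameterized inapproximability~\cite{CGKLL19,Man20}, and testing consistency by coverage is familiar from Feige~\cite{Fei98}. Such bounds were traditionally based on the Exponential Time Hypothesis or its gap version. In view of the recent subexponential algorithms for 3SAT, we follow Brunner et al.~\cite{SH26} and use the weaker hypothesis of Stearns and Hunt~\cite{SH90}. For exact parity we reduce from a problem of Abrahamsen, Adamaszek, and Miltzow~\cite{AAM18}. The reduction uses the budget to trade squares for mixed products, in the spirit of Motzkin and Straus~\cite{MS65}.

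\section{Preliminaries}
\paragraph{Information Diffusion.}
Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes. In the Triggering model~\cite{KKT15}, each node independently keeps a random subset of its incoming edges. We assume that the resulting \emph{live-edge graph} $L$ can be sampled in polynomial time. Let $R(v,L)$ be the set of nodes that reach $v$ in $L$, including $v$. For a seed set $S$ and a non-empty $C\subseteq V$, put
\[
\sigma_v(S):=\Pr_L[S\cap R(v,L)\ne\emptyset],\qquad
\sigma(S):=\sum_{v\in V}\sigma_v(S),\qquad
\sigma_C(S):=\frac1{|C|}\sum_{v\in C}\sigma_v(S).
\]
We call $\sigma$ the \emph{spread} and $\sigma_C$ the \emph{coverage} of $C$. A network is \emph{deterministic} if every edge is always live. This is the Independent Cascade model with edge probabilities one, and all our lower bounds use such networks.

\paragraph{Strategies and Parity.}
An instance consists of a network, a family $\CCC$ of $m\ge1$ non-empty communities, and an integer budget $1\le k\le n$. Let $\PPP$ be the set of \emph{lotteries}, that is, distributions over seed sets with expected size at most $k$. For a vector $x$ write $x(A):=\sum_{u\in A}x_u$, and let $\III:=\{x\in[0,1]^V:x(V)\le k\}$. The \emph{independent strategy} $x\in\III$ seeds each node $u$ independently with probability $x_u$. It meets a set $R$ with probability
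\[
h_R(x):=1-\prod_{u\in R}(1-x_u),\qquad\text{where}\quad \tfrac12\min\{1,x(R)\}\le h_R(x)\le x(R).
\]
Set functions are extended to strategies by taking expectations.

The \emph{violation} of a strategy is the largest difference between the coverages of two communities. A strategy is \emph{fair} if its violation is zero. The problems \IMDP, \PIM, and \IIM{} ask for a fair strategy of maximum spread among seed sets of size at most $k$, in $\PPP$, and in $\III$, respectively. The last two optima are denoted by $\opt_\PPP$ and $\opt_\III$. The \emph{price of fairness} is $\max_{|S|\le k}\sigma(S)$ divided by the fair optimum.

\paragraph{Approximation Algorithms.}
Following~\cite{BDG23}, an \emph{$(\alpha,\eps)^+$-approximation} is a strategy with violation at most $\eps$ whose spread is at least $\alpha$ times the fair optimum of the problem in question. The tolerance $\eps$ is rational. Algorithms list their strategies explicitly with rational probabilities. Randomized algorithms have to succeed with probability at least $2/3$.

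\paragraph{Complexity.}
The class \ER{} consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP. The \emph{randomized Satisfiability Hypothesis} states that there is no $\xi>0$ for which a bounded-error algorithm decides 3SAT on formulas with $N$ clauses in time $2^{O(N^{1-\xi})}$; see~\cite{SH90,SH26} for the deterministic version. Our reductions are deterministic, so that version suffices to rule out deterministic algorithms.

\section{Independent Seeding under Exact Demographic Parity}\label{sec:exact}
Under independent seeding, the difference between two coverages is a multilinear polynomial in $x$. We show that this polynomial can be prescribed almost freely. Polynomials in this section have integer coefficients, and $\|P\|$ is the sum of the absolute values of the coefficients of $P$.

\paragraph{Polynomials as Coverage Gaps.}
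Any auxiliary node that we introduce can itself be seeded. The term with factor $B$ in the following lemma will be used to rule this out.

\begin{lemma}\label{lem:network}
Let $P$ be a multilinear polynomial of degree at most four in $(x_u)_{u\in U}$ with $P(0)=0$, and let $B\ge2$ be an integer. There is a deterministic network on $O(|U|+\|P\|+B)$ nodes $V\supseteq U$, partitioned into communities $C_1,C_2$ of a common size $c$, such that all $x\in[0,1]^V$ satisfy
\begin{equation}\label{eq:gap}
\Big|\,c\big(\sigma_{C_1}(x)-\sigma_{C_2}(x)\big)-P(x)+B\big(1-h_U(x)\big)h_{V\setminus U}(x)\Big|\le x(V\setminus U).
\end{equation}
It can be constructed in time polynomial in $|U|+\|P\|+B$.
\end{lemma}
\begin{proof}
By inclusion-exclusion, $\prod_{u\in A}x_u=\sum_{\emptyset\ne R\subseteq A}(-1)^{|R|+1}h_R(x)$ for non-empty $A$. Hence $P(x)-x(U)=\sum_R c_Rh_R(x)$ for integers $c_R$ with $\sum_R|c_R|\le15\|P\|+|U|$.

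Put $U$ in $C_1$. For each $R$, create $|c_R|$ nodes with in-neighborhood $R$, and put them in $C_1$ if $c_R>0$ and in $C_2$ otherwise. Add $B$ nodes with in-neighborhood $U$ to $C_1$, and a directed cycle $Z$ of $B$ nodes to $C_2$. Pad the smaller community with nodes that have no incoming edges. Finally, give every node outside $Z$ an edge into $Z$.

The cycle is reached if and only if $S\neq\emptyset$. Outside $Z$, a seed in $V\setminus U$ reaches no node except possibly itself. So, up to an error of at most $|S\setminus U|$, the number of reached nodes in $C_1$ minus that in $C_2$ is
\[
|S\cap U|+\sum_Rc_R\mathbf 1[S\cap R\ne\emptyset]+B\,\mathbf 1[S\cap U\ne\emptyset]-B\,\mathbf 1[S\ne\emptyset].
\]
Take expectations, using that $S\cap U$ and $S\setminus U$ are independent.
\end{proof}

\paragraph{Removing Squares.}
We would like $P$ to be the negative of a sum of squares, but such a polynomial is not multilinear. After copying each variable four times, all non-multilinear terms can be collected in the square of the total seeding probability.

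\begin{lemma}\label{lem:squares}
Let $H\ge0$ be a polynomial of degree at most four in $\nu$ variables with $H(0)=0$. Let $U_0:=[\nu]\times[4]$, $s:=x(U_0)$, and $M:=66\|H\|+1$. One can compute in polynomial time a multilinear polynomial $Q$ in $(x_u)_{u\in U_0}$ of degree at most four, with $Q(0)=0$ and $\|Q\|=O(\nu^2M)$, such that
\[
\Gamma(x):=Q(x)+3Ms^2\ge0\qquad\text{for all }x\in[0,1]^{U_0}.
\]
Equality holds if and only if there is a root $z$ of $H$ with $x_{i,a}=z_i$ for all $i$ and $a$.
\end{lemma}
\begin{proof}
Obtain $\hat H$ from $H$ by replacing each monomial $z_{i_1}\cdots z_{i_q}$, in which indices may repeat, by $\sum_{\pi}x_{i_1,\pi(1)}\cdots x_{i_q,\pi(q)}$. The sum is over the $24$ permutations of $[4]$. Then $\hat H$ is multilinear. Put
\[
D(x):=\sum_i\sum_{a<b}(x_{i,a}-x_{i,b})^2,\qquad Q:=\hat H+MD-3Ms^2.
\]
Each square $x_u^2$ has coefficient $3$ in $D$, so $Q$ is multilinear. The bound on $\|Q\|$ is immediate.

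Let $z_i$ be the mean of $x_{i,1},\dots,x_{i,4}$, and write $x_{i,a}=z_i+e_{i,a}$. Then $\sum_ae_{i,a}=0$ and $\sum_{i,a}e_{i,a}^2=D/4$. Expand the products in $\hat H$. The terms without a factor $e$ add up to $24H(z)$. The terms with exactly one such factor cancel in the sum over $\pi$. Each product has at most $11$ further terms. Each of these is at most $D/4$ in absolute value, because all factors lie in $[-1,1]$. Thus $|\hat H(x)-24H(z)|\le66\|H\|D(x)$. It follows that $\Gamma=\hat H+MD\ge24H(z)+D$, with equality when $D=0$.
\end{proof}

\paragraph{Fair Strategies for Two Communities.}
For budget one, we replace $s^2$ by $s$. The two agree when the budget is exhausted, and otherwise their difference has the right sign.

\begin{theorem}\label{thm:universal}
Let $q_1,\dots,q_l$ be quadratic forms in $\nu$ variables, and let $X$ be the set of their common roots in the simplex $\{z\ge0:\sum_iz_i=1\}$. In time polynomial in $\nu+\sum_j\|q_j\|$, one can construct a deterministic network with $U_0\subseteq V$, partitioned into two communities, whose fair independent strategies for $k=1$ are exactly the following: the zero vector and, for each $z\in X$, the vector with $x_{i,a}=z_i/4$ on $U_0$ and zeros elsewhere.
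\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:squares} to $H:=\sum_jq_j^2$. Then apply Lemma~\ref{lem:network} with $U:=U_0$, $B:=4$, and
\[
P:=-Q-3Ms=-\Gamma-3Ms(1-s).
\]
Let $x\in\III$ and $\mu:=x(V\setminus U)$, so that $\mu\le1-s$. We have $1-h_U(x)\ge1-s$ and $h_{V\setminus U}(x)\ge\mu/2$. Also, $3Ms(1-s)\ge s(1-s)+2s\mu$. By~\eqref{eq:gap},
\[
c\big(\sigma_{C_1}(x)-\sigma_{C_2}(x)\big)\le-\Gamma-s(1-s)-2s\mu-2(1-s)\mu+\mu=-\Gamma-s(1-s)-\mu .
\]
A fair $x$ therefore has $\Gamma=0$, $s\in\{0,1\}$, and $\mu=0$. Conversely, these conditions imply fairness by~\eqref{eq:gap}. Since $H$ is homogeneous, they describe exactly the stated vectors.
\end{proof}

For example, the form $z_1^2-2z_2^2$ gives an instance whose only non-zero fair strategy is irrational.

\paragraph{Price of Fairness.}
The price of fairness can be $\Omega(n)$ for all three problems, and it can be infinite for \IMDP{} and \IIM{}~\cite[Lemmas~3.3 and~3.4]{BDG23}. In most cases no value lies between $n$ and infinity.

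\begin{lemma}\label{lem:pof}
If the price of fairness is finite, then it is at most $n$ for \IMDP, for \PIM, and for \IIM{} with two communities.
\end{lemma}
\begin{proof}
It suffices to find a fair strategy with spread at least one. Any non-empty fair seed set will do for \IMDP. For \PIM, seed $V$ with probability $k/n$ and nobody otherwise.

For \IIM, let $F:=\sigma_{C_1}-\sigma_{C_2}$ and let $x\neq0$ be fair. As $\sigma(x)\ge x(V)$, we may assume $x(V)<1$. Choose $u$ with $x_u>0$. Since $F$ is affine in $x_u$, the value $F(x)$ is a convex combination, with positive weights, of two values of $F$. One is obtained by lowering $x_u$ to zero, and the other by raising $x_u$ until the coordinates sum to one. Repeat this at the lower point until the zero vector is reached. As $F(x)=F(0)=0$, a positive combination of values of $F$ on the simplex $\{x'\ge0:x'(V)=1\}$ is zero. By continuity, $F$ has a root in this simplex.
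\end{proof}

A third community changes the picture, because its constraint can take over the role that the budget played in Theorem~\ref{thm:universal}.

\begin{theorem}\label{thm:pof}
There are arbitrarily large deterministic networks, partitioned into three communities, on which the price of fairness of \IIM{} with $k=1$ is finite and at least $2^{2^{\Omega(n^{1/3})}}$.
\end{theorem}
\begin{proof}
For $l\ge3$, consider the following polynomial in $\nu=l+1$ variables:
\[
H:=(2z_1-z_0)^2+\sum_{i=1}^{l-1}(z_0z_{i+1}-z_i^2)^2+(z_l-z_0^2)^2 .
\]
Its only root with $z_0=0$ is the origin. At any other root, $z_i/z_0=2^{-2^{i-1}}$ for $i\ge1$, and hence $z_0=z_l/z_0=2^{-2^{l-1}}$. So there is exactly one non-zero root, and it satisfies $\sum_iz_i\le2z_0$.

Apply Lemma~\ref{lem:squares} to $H$. Let $U:=U_0\cup\{w\}$ for a new node $w$, and apply Lemma~\ref{lem:network} with $B:=32M$ and
\[
P:=-Q-3Msx_w=-\Gamma-3Ms(x_w-s).
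\]
Add a community $C_3$. For each node of $C_1\setminus U$, it contains a new node with the same in-neighborhood. For each $u\in U_0$, it contains two new nodes with in-neighborhood $\{u\}$. Pad the three communities to a common size $c$, and give all new nodes an edge into $Z$. The proof of~\eqref{eq:gap} is unaffected. With $\mu:=x(V\setminus U)$, the same count also gives
\begin{equation}\label{eq:third}
\big|c\big(\sigma_{C_1}(x)-\sigma_{C_3}(x)\big)-(x_w-s)\big|\le\mu .
\end{equation}

Let $x\in\III$ be fair. Then $|x_w-s|\le\mu$ and $s+x_w+\mu\le1$. Hence $s,x_w\le1/2$, and $1-h_U(x)\ge(1-s)(1-x_w)\ge1/4$. Now~\eqref{eq:gap} yields
\[
0\le-\Gamma+\tfrac32M\mu-4M\mu+\mu\le-\Gamma-\mu .
\]
Thus $\Gamma=0$, $\mu=0$, and $x_w=s$. Conversely, these conditions imply fairness by~\eqref{eq:gap} and~\eqref{eq:third}. There is therefore exactly one non-zero fair strategy, and it has $x(V)=2s\le16\cdot2^{-2^{l-1}}\le1$. Its spread is positive and at most $16n\cdot2^{-2^{l-1}}$, while any single seed has spread at least one. Finally, $M=O(l)$ and so $n=O(l^3)$.
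\end{proof}

\section{Hardness Results}\label{sec:hardness}
We treat tolerance zero first and positive tolerance afterwards.

\subsection{Hardness of Exact Parity}
\begin{theorem}\label{thm:er}
On deterministic networks, deciding whether $\opt_\III>0$ is \ER-complete. This holds even if $k=1$ and the nodes are partitioned into two communities.
\end{theorem}
\begin{proof}
In a deterministic network, $\sigma_v(x)=h_{R(v,G)}(x)$. So the existence of a non-zero fair $x\in\III$ is expressed by an existential sentence of polynomial length.

For hardness we use the problem ETR-INV. It asks whether a system of equations of the forms $y_a=1$, $y_a+y_b=y_c$, and $y_ay_b=1$ has a solution in $[1/2,2]^l$, and it is \ER-complete~\cite[Theorem~7]{AAM18}. Take $z$ in the simplex with $2l$ coordinates. For each $i\in[l]$, impose $z_i+z_{l+i}=1/l$ and substitute $y_i=(1+3lz_i)/2$. This parametrizes $[1/2,2]^l$. Clear denominators, and turn each equation into a quadratic form by multiplying terms of lower degree by powers of $\sum_iz_i$. All coefficients are polynomially bounded, so Theorem~\ref{thm:universal} completes the reduction.
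\end{proof}

In particular, $\opt_\III$ cannot be estimated within any positive factor in polynomial time unless $\mathrm P=\ER$. By contrast, deciding whether $\opt_\PPP$ reaches a given rational threshold is in NP on deterministic networks. Indeed, \PIM{} is a linear program with $m+1$ constraints besides non-negativity, and a basic solution serves as a certificate.

\subsection{Hardness of Parity with a Tolerance}
\begin{theorem}\label{thm:lower}
Assume the randomized Satisfiability Hypothesis. For every $\alpha\in(0,1]$ there is $\eps_0>0$ such that, for all $\xi\in(0,1)$ and $b\ge1$, no randomized algorithm computes $(\alpha,\eps)^+$-approximations for \PIM, or for \IIM, in time
\[
2^{O((k/\eps)^b)}\cdot n^{O((k/\eps)^{1-\xi})}.
\]
This holds in each of the following regimes separately: (i) $k\ge1$ is fixed, (ii) $\eps\in(0,\eps_0]$ is fixed, (iii) $\eps=1/k$. It holds on bipartite deterministic networks with disjoint communities. For \PIM, two communities suffice.
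\end{theorem}

We hide a satisfying assignment in $T=\Theta(k/\eps)$ nodes, each of which is to be seeded with probability $\Theta(\eps)$. The parity constraints then have two tasks. They must force the budget to be spread this thinly, and they must detect inconsistent choices by a coverage gap of order $\eps$.

\paragraph{Labeling Instances.}
A \emph{labeling instance} has $T$ \emph{blocks}, with disjoint non-empty label sets $A_1,\dots,A_T$, and a list of \emph{tests}. A test $e$ has two distinct blocks $i,j$ as its endpoints, and it partitions $A_e:=A_i\cup A_j$ into two sets $R_{e,0}$ and $R_{e,1}$. A labeling picks one label from each block. It \emph{fails} $e$ if the labels of the two endpoints lie in different parts. We write $U:=\bigcup_iA_i$.

\begin{lemma}\label{lem:blocks}
There are constants $\delta\in(0,1]$ and $d\ge1$ with the following property. Given a 3-CNF formula with $N_0$ clauses, one can compute in polynomial time a number $N$ with $N_0\le N\le N_0\poly(\log N_0)$. For any even $T\in[2,N]$, one can then compute in time $2^{O(N/T)}\poly(N)$ a labeling instance with $T$ blocks and at most $3N$ tests such that:
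\begin{enumerate}
\item each block has $2^{O(N/T)}$ labels and is an endpoint of at most a $d/T$ fraction of the tests;
\item if the formula is satisfiable, some labeling fails no test;
\item otherwise, every labeling fails at least a $\delta$ fraction of the tests.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply the nearly linear PCP theorem~\cite{Din07} and the linear-size reduction to bounded occurrence~\cite{PY91}. This gives a 3-CNF formula with $N\le N_0\poly(\log N_0)$ clauses in which each variable occurs $O(1)$ times. It is satisfiable if the input is. Otherwise every assignment falsifies at least $\delta_0N$ clauses, for a constant $\delta_0>0$. Taking disjoint copies if necessary, we have $N\ge N_0$.

Split the variables evenly into $T/2$ blocks, and do the same with the clauses. A label of a variable block assigns values to its variables. A label of a clause block gives a separate satisfying assignment for each of its clauses. Each occurrence of a variable in a clause is a test, which partitions the labels of the two blocks by the value they give to that occurrence. There are between $N$ and $3N$ tests, and each block has $O(N/T)$ members. This proves the first two properties. The labels of the variable blocks define an assignment, and each clause that it falsifies yields a failed test. So the third property holds with $\delta=\delta_0/3$.
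\end{proof}

\paragraph{From Probes to Communities.}
A \emph{probe} is a distribution over subsets $R\subseteq U$ with rational probabilities. Its \emph{value} on a seed set is $f(S):=\Pr_R[R\cap S\ne\emptyset]$. Given $m$ probes with values $f_1,\dots,f_m$, let $K\ge k/\eps$ be a common multiple of all denominators. We build a bipartite deterministic network on $U$ and $m$ disjoint communities of $K$ new nodes each. If probe $i$ gives probability $p$ to $R$, then $pK$ nodes of $C_i$ have in-neighborhood $R$. The nodes of $U$ belong to no community.

\begin{lemma}\label{lem:probes}
Suppose that some strategy in $\PPP$ (or $\III$) seeds only nodes of $U$ and gives every probe the same value $\gamma$. Then every $(\alpha,\eps)^+$-approximation for \PIM{} (respectively \IIM) satisfies
\begin{equation}\label{eq:star}
f_i\ge\alpha\gamma-3\eps\quad\text{and}\quad|f_i-f_j|\le2\eps\qquad\text{for all }i,j.
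\end{equation}
\end{lemma}
\begin{proof}
Every strategy satisfies $0\le\sigma_{C_i}-f_i\le k/K\le\eps$, since the difference comes only from seeds in $C_i$. This gives the second inequality. The assumed strategy is fair and has spread at least $mK\gamma$. The approximation therefore satisfies $k+K\sum_i\sigma_{C_i}\ge\alpha mK\gamma$. So some community has coverage at least $\alpha\gamma-\eps$, all have coverage at least $\alpha\gamma-2\eps$, and the first inequality follows.
\end{proof}

We now fix the parameters. Let
\[
\kappa:=\frac{\alpha^2\delta^2}{3\cdot10^5\,d},\qquad\eps_0:=\frac{\kappa\delta}{12d},
\]
where we may assume that $\alpha,\delta,d$ are rational. Suppose $\eps\le\eps_0$ and $k/\eps\le N$. Let $T$ be the largest even integer that is at most $\kappa k/\eps$. Then $T\ge\kappa k/(2\eps)\ge6dk/\delta$, so $\rho:=k/T$ satisfies
\begin{equation}\label{eq:rho}
\eps/\kappa\le\rho\le\delta/(6d).
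\end{equation}
Take the labeling instance of Lemma~\ref{lem:blocks} for this $T$. If the formula is satisfiable, let $S^*\subseteq U$ be a labeling that fails no test.

\begin{lemma}\label{lem:reduction}
For each of $\PPP$ and $\III$, one can compute probes and a number $\gamma$ with the following properties. If the formula is satisfiable, the assumption of Lemma~\ref{lem:probes} holds. Otherwise no strategy of the respective type satisfies~\eqref{eq:star}. The resulting network can be constructed in time $2^{O(N/T)}N^{O(T)}$.
\end{lemma}

\begin{proof}[Proof for lotteries]
We use two probes and $\gamma:=2\rho/3$. Both probes draw a uniformly random test $e$, say with endpoints $i,j$. The first returns $A_i$, $A_j$, or $\emptyset$, and the second returns $R_{e,0}$, $R_{e,1}$, or $U$, each with probability $1/3$. The time bound is clear. In the satisfiable case, $f_1(S^*)=f_2(S^*)=2/3$. So the lottery that seeds $S^*$ with probability $\rho$, and nobody otherwise, is as required.

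In the unsatisfiable case, let $S$ be any set that meets $U$. Let $t_e$ be the number of endpoints of $e$ whose label set meets $S$, and let $c_e$ be the number of parts of $e$ that meet $S$. Then
\[
f_2(S)-f_1(S)=\tfrac13\E_e[c_e+1-t_e].
\]
Choose a labeling that uses a label from $S$ in every block where this is possible. If $t_e\le1$, then $c_e+1-t_e\ge1$. If $t_e=2$, then $c_e+1-t_e\ge0$, and this quantity equals $1$ when the labeling fails $e$. Hence $f_2(S)-f_1(S)\ge\delta/3\ge\frac\delta2f_1(S)$.

Both values vanish on sets that miss $U$, so $f_2-f_1\ge\frac\delta2f_1$ for every lottery. Together with~\eqref{eq:star}, this would give $\alpha\gamma\le7\eps/\delta$. But $\alpha\gamma\ge2\alpha\eps/(3\kappa)>7\eps/\delta$ by~\eqref{eq:rho}.
\end{proof}

With independent seeding, the two endpoints of a test are seeded together with probability only about $\rho^2$. We recover a gap of order $\rho$ by letting each probe perform about $1/\rho$ tests at once.

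\begin{proof}[Proof for independent strategies]
Let $r:=\lfloor\delta/(6d\rho)\rfloor$. By~\eqref{eq:rho} we have $r\ge1$, and thus
\begin{equation}\label{eq:r}
\delta/(12d)\le r\rho\le\delta/(6d).
\end{equation}
We begin with an estimate that will be used twice. Fix $x\in\III$, a test $e$, and an event $\mathcal A$ that depends only on $S\cap A_e$, where $S$ is drawn from $x$. If $r-1$ further tests $e'$ are drawn uniformly and independently, then
\begin{equation}\label{eq:isolate}
\Pr[\mathcal A\text{ holds and $S$ misses every }A_{e'}]\ge\tfrac12\Pr[\mathcal A].
\end{equation}
To see this, consider the event that no $e'$ shares an endpoint with $e$ and that $S$ misses every $A_{e'}$. It is independent of $\mathcal A$. Since $\E_{e'}[x(A_{e'})]\le dk/T$, it fails with probability at most $r(2d/T+dk/T)\le3dr\rho\le1/2$.

\emph{The probes.} The first two probes draw $r$ independent pairs $(e,a)$, each consisting of a uniform test and a uniform bit. The \emph{blind probe}, with value $f_0$, returns the union of the sets $A_e$ over the pairs with $a=1$. The \emph{testing probe}, with value $f_1$, returns the union of the sets $R_{e,a}$ over all pairs.

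Let $\gamma$ be the value of $f_0$ on a strategy that gives probability $\rho$ to one label in each block and zero to all other nodes. It does not depend on the chosen labels, so it can be computed. A union bound gives $\gamma\le r\rho$. For each of the $r$ pairs, consider the event that its bit is $1$, that $S$ meets its set $A_e$, and that $S$ misses the sets $A_{e'}$ of all other pairs. These events are disjoint, and by~\eqref{eq:isolate} each has probability at least $\rho/4$. Hence
\[
r\rho/4\le\gamma\le r\rho .
\]
Finally, for each set $J$ of $2r\le T$ blocks there is a probe with value $f_J$. It returns $\bigcup_{i\in J}A_i$ with probability $\theta:=\gamma/(1-(1-\rho)^{2r})$, and $\emptyset$ otherwise. As $2r\rho\le1$, the denominator is at least $r\rho$, so $\theta\le1$. There are at most $2^T+2$ probes, and their probabilities have a common denominator of size $N^{O(T)}$. This gives the time bound.

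\emph{The satisfiable case.} Seed each node of $S^*$ with probability $\rho$. This uses budget $T\rho=k$, and $f_0=f_J=\gamma$ by definition. For each test, one of the two parts contains both labels of $S^*\cap A_e$ and the other contains neither. So $R\cap S^*$ has the same distribution under the testing probe and the blind probe, and $f_1=\gamma$ as well.

\emph{The unsatisfiable case.} Suppose that $x\in\III$ satisfies~\eqref{eq:star}. Put $\omega:=\alpha\rho/16$, and call block $i$ \emph{light} if $x(A_i)<\omega$. By~\eqref{eq:r} and the choice of $\eps_0$, we have $3\eps\le\alpha r\rho/8$. Thus, for every $J$,
\[
\sum_{i\in J}x(A_i)\ge f_J(x)\ge\alpha\gamma-3\eps\ge\alpha r\rho/8=2r\omega .
\]
So fewer than $2r$ blocks are light. They are endpoints of at most a $2rd/T\le\delta/2$ fraction of the tests. Call the remaining tests \emph{good}.

Label each light block arbitrarily. Label every other block $i$ independently, choosing $u\in A_i$ with probability $x_u/x(A_i)$. Let $\varphi_e$ be the probability that this labeling fails $e$. Then $\E_e[\varphi_e\mathbf 1[e\text{ is good}]]\ge\delta/2$.

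Let $\mathcal A_e$ be the event that $S$ meets both parts of $e$. For a good test, let $p_a$ and $q_a$ be the probabilities that the labels of its two endpoints lie in $R_{e,a}$. Then $x(R_{e,a})\ge\omega(p_a+q_a)$, and the right side is at most one. The two parts are disjoint, so
\begin{equation}\label{eq:conflict}
\Pr[\mathcal A_e]\ge\frac{\omega^2}4(p_0+q_0)(p_1+q_1)\ge\frac{\omega^2}4(p_0q_1+p_1q_0)=\frac{\omega^2}4\varphi_e .
\end{equation}

For fixed $S$, let $g_0(S)$ and $g_1(S)$ be the probabilities that the set contributed by a single pair meets $S$, under the blind and the testing probe respectively. Then $f_i(S)=1-(1-g_i(S))^r$ for $i\in\{0,1\}$. Moreover, $g_1(S)-g_0(S)$ is half the fraction of tests $e$ for which $\mathcal A_e$ holds. In particular $g_1\ge g_0$, and so
\[
f_1(S)-f_0(S)\ge r\big(g_1(S)-g_0(S)\big)\big(1-g_1(S)\big)^{r-1}.
\]
The last factor is at least the probability that $S$ misses the sets $A_{e'}$ of $r-1$ random tests. We take expectations and apply~\eqref{eq:isolate}, \eqref{eq:conflict}, \eqref{eq:r}, and~\eqref{eq:rho}, in this order:
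\[
f_1(x)-f_0(x)\ge\frac r4\E_e\big[\Pr[\mathcal A_e]\big]\ge\frac{r\omega^2\delta}{32}\ge\frac{\alpha^2\delta^2\rho}{98304\,d}>3\kappa\rho\ge3\eps .
\]
This contradicts~\eqref{eq:star}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $a:=1/(3b)$. In each of the three regimes, for large $N$ we can choose $k$ and $\eps\le\eps_0$ with $k/\eps=\Theta(N^a)$. Then $T=\Theta(N^a)$, so the network of Lemma~\ref{lem:reduction} has size and construction time $2^{O(N^{1-a})}$. Run the assumed algorithm on it, and accept if it outputs a strategy satisfying~\eqref{eq:star}. This can be checked in time polynomial in the sizes of the network and the output. By Lemmas~\ref{lem:probes} and~\ref{lem:reduction}, we decide satisfiability with bounded error. The total time is
\[
2^{O(N^{1/3})}\cdot2^{O(N^{1-a}N^{a(1-\xi)})}=2^{O(N^{1-a\xi})}\le2^{O(N_0^{1-a\xi/2})},
\]
contrary to the hypothesis.
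\end{proof}

\section{Algorithms for \texorpdfstring{\IIM}{iIM} and \texorpdfstring{\PIM}{pIM}}\label{sec:algorithms}
We now show that the exponent in Theorem~\ref{thm:lower} cannot be raised beyond $O(k/\eps)$. The communities may overlap arbitrarily.

\begin{theorem}\label{thm:upper}
In the Triggering model, for each of \IIM{} and \PIM, there is a randomized algorithm that, given $\eps\in(0,1)$, computes a $(1-\eps,\eps)^+$-approximation in time $(n/\eps)^{O(k/\eps)}\poly(m)$.
\end{theorem}

Throughout this section, $\eta:=\eps/25$.

\subsection{Approximation via Sampling}
As in~\cite{BDGG22,BDG23}, we sample $\poly(n/\eta)$ live-edge graphs and mark the empirical quantities by a tilde. By Hoeffding's inequality and a union bound, with probability at least $0.9$ we have $|\tilde\sigma_v(S)-\sigma_v(S)|\le\eta/n$ for all $v$ and $S$. We assume this from now on. Non-empty sets have spread at least one, and the empty set is estimated exactly. So every strategy satisfies
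\begin{equation}\label{eq:sample}
|\tilde\sigma_C-\sigma_C|\le\eta\quad\text{for all }C,\qquad|\tilde\sigma-\sigma|\le\eta\sigma .
\end{equation}
For $C\in\CCC\cup\{V\}$, let $\DDD_C$ be the distribution of $R(v,L)$ for a uniform $v\in C$ and a uniform sampled graph $L$. Then $\tilde\sigma_C(x)=\E_{R\sim\DDD_C}[h_R(x)]$.

\subsection{Approximation Algorithm for \texorpdfstring{\IIM}{iIM}}
After a change of variables, all coverages are concave. Lower bounds on them are then convex constraints. We enforce the upper bounds through tangent planes at a common reference point, and the main task is to find a good reference point.

The algorithm collects \emph{candidates}, all with violation at most $\eps$, and returns one that maximizes $\tilde\sigma$. The first candidate seeds an arbitrary node with probability $\eta$. Its violation is at most $\eta$ and its spread is at least $\eta$. By~\eqref{eq:sample}, this settles the case $\opt_\III\le\eta$. In the analysis we therefore assume $\opt_\III>\eta$, and we fix an optimal fair strategy $x^*$.

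\paragraph{A Concave Parametrization.}
If $x_u^*>\eta$, let $g_u$ be $x_u^*$ rounded down to a multiple of $\eta^2$, and let $t_u^*:=0$. Otherwise let $g_u:=0$ and $t_u^*:=x_u^*$. For $t\ge0$ with $t(V)\le k-g(V)$, define
\[
X(t)_u:=1-(1-g_u)e^{-t_u}.
\]
Then $X(t)_u\le g_u+t_u$, so $X(t)\in\III$. With $a_R:=\prod_{u\in R}(1-g_u)$, the function
\[
F_C(t):=\tilde\sigma_C(X(t))=1-\E_{R\sim\DDD_C}\big[a_Re^{-t(R)}\big]
\]
is concave.

We have $(1-\eta)x^*\le X(t^*)\le x^*$. Each $h_R$ is monotone, is concave along rays from the origin, and vanishes at the origin. Hence $(1-\eta)\sigma_v(x^*)\le\sigma_v(X(t^*))\le\sigma_v(x^*)$ for all $v$. By~\eqref{eq:sample}, there are a multiple $\gamma\in[0,1]$ of $\eta$ and a multiple $W\in[0,n]$ of $\eta^2$ such that
\begin{equation}\label{eq:guess}
\gamma\le F_C(t^*)\le\gamma+4\eta\quad\text{for all }C\in\CCC,\qquad W\le nF_V(t^*)\le W+\eta^2 .
\end{equation}
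The vector $g$ has at most $k/\eta$ non-zero entries. The algorithm enumerates all $(n/\eta)^{O(k/\eta)}$ possible triples $(g,\gamma,W)$.

Let $\psi(s)$ be the maximum of the tangents to $e^{-s}$ at the multiples of $\eta^2/n$ in $[0,k]$. Then $e^{-s}-\eta^2/n\le\psi(s)\le e^{-s}$ on this interval. Define $F_C^+$ like $F_C$, with $\psi(t(R))$ in place of $e^{-t(R)}$, and let
\[
\QQQ:=\{t\ge0:\ t(V)\le k-g(V),\ \ nF_V^+(t)\ge W,\ \ F_C^+(t)\ge\gamma\text{ for all }C\in\CCC\}.
\]
With one auxiliary variable for each set $R$, this polytope has a linear description of polynomial size. We discard triples for which it is empty. For the correct triple, $t^*\in\QQQ$. For any triple, all $t\in\QQQ$ satisfy
\begin{equation}\label{eq:inQ}
F_C(t)\ge\gamma-\eta\quad\text{for all }C\in\CCC,\qquad nF_V(t)\ge W-\eta^2 .
\end{equation}

\paragraph{Tangent Planes.}
For a positive reference point $y\in\mathbb R^V$, the tangent to $F_C$ at $y$ is
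\[
\ell_C^y(t):=1-\E_{R\sim\DDD_C}\big[a_Re^{-y(R)}\big(1-t(R)+y(R)\big)\big].
\]

\begin{lemma}\label{lem:tangent}
For all $t\ge0$, we have $0\le\ell_C^y(t)-F_C(t)\le3\E_{R\sim\DDD_C}\big[\big(\sqrt{t(R)}-\sqrt{y(R)}\big)^2\big]$.
\end{lemma}
\begin{proof}
For $s,b\ge0$, let $\beta:=e^{-s}-e^{-b}(1-s+b)$ and $\Delta:=\sqrt s-\sqrt b$. Convexity gives $\beta\ge0$. Since $a_R\in[0,1]$, it suffices to show $\beta\le3\Delta^2$. If $s\le b$, then
\[
\beta=\int_s^b(u-s)e^{-u}\,du\le\int_{\sqrt s}^{\sqrt b}(w-\sqrt s)\,4w^2e^{-w^2}\,dw\le\tfrac2e\Delta^2 .
\]
If $s>b$, then $\beta\le e^{-b}\min\{(s-b)^2/2,\ s-b\}$, where $s-b=\Delta(2\sqrt b+\Delta)$. For $\Delta\le\sqrt b$, the first bound gives $\beta\le\frac92be^{-b}\Delta^2\le2\Delta^2$. For $\Delta>\sqrt b$, the second gives $\beta\le3\Delta^2$.
\end{proof}

\paragraph{Finding a Reference Point.}
Let $J:=\lceil4(k\ln n+2)/\eta\rceil$. A \emph{trial} starts with $y_u=1/n$ for all $u$ and repeats the following steps. It is abandoned if it needs more than $2J$ updates.
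\begin{enumerate}
\item Solve the linear program $\min_{t\in\QQQ}\max_{C\in\CCC}\ell_C^y(t)$. If its value is at most $\gamma+17\eta$, record $X(t)$ as a candidate for a minimizer $t$, and stop.
\item Otherwise, linear programming duality gives a distribution $\lambda$ on $\CCC$ with $\E_{C\sim\lambda}[\ell_C^y(t)]>\gamma+17\eta$ for all $t\in\QQQ$. Draw $C\sim\lambda$ and then $R\sim\DDD_C$. Let $b:=y(R)$.
\item Draw an integer $j$ with probability $2^{-|j|}/3$. Abandon the trial if $|j|>J$ or $j\sqrt\eta<-\sqrt b$. Otherwise \emph{update} $y$ by multiplying its coordinates in $R$ by $b'/b$, where $b':=(\sqrt b+j\sqrt\eta/2)^2$.
\end{enumerate}
The dual solution supplies the direction of each update, and only its length is guessed. An update therefore costs a constant number of guessed bits on average, regardless of $m$.

\begin{lemma}\label{lem:trial}
For the correct triple $(g,\gamma,W)$, a trial records a candidate with probability at least $\frac12\cdot18^{-J}$.
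\end{lemma}
\begin{proof}
Consider a \emph{guided} trial, which has no limit on the number of updates and chooses $j$ as follows. With $s:=t^*(R)$ and $\Delta:=\sqrt s-\sqrt b$, it rounds $\Delta/\sqrt\eta$ towards zero. Then $j\sqrt\eta\ge-\sqrt b$, and $b'$ is positive and lies between $b$ and $s$.

Whenever Step~2 is executed, its inequality holds at $t^*\in\QQQ$. By~\eqref{eq:guess} and Lemma~\ref{lem:tangent}, conditionally on the past we have $3\E[\Delta^2]\ge13\eta$. Since $\Delta^2\le2\eta(j^2+1)$, it follows that
\begin{equation}\label{eq:progress}
\E[j^2\mid\text{the past}]\ge1 .
\end{equation}
Consider the relative entropy
\[
\Phi(y):=\sum_u\Big(t_u^*\ln\frac{t_u^*}{y_u}-t_u^*+y_u\Big)\ge0,
\]
where $0\ln0=0$. Initially $\Phi\le k\ln n+1$. An update decreases $\Phi$ by
\[
s\ln\frac{b'}b-b'+b\ \ge\ b'\ln\frac{b'}b-b'+b\ \ge\ \big(\sqrt{b'}-\sqrt b\big)^2=\frac{j^2\eta}4 .
\]
The first inequality holds because $b'$ lies between $b$ and $s$. The second uses $\ln(b'/b)\ge2(1-\sqrt{b/b'})$. Thus every guided trial has $\sum|j|\le\sum j^2\le J$, where the sums are over its updates. By~\eqref{eq:progress}, the expected number of updates is at most $J$. So with probability at least $1/2$, the guided trial records a candidate after at most $2J$ updates.

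Fix a sequence of draws $(C,R)$ for which this happens. The actual trial produces the same draws, together with the guided integers, with the guided probability multiplied by $\prod(2^{-|j|}/3)\ge2^{-J}3^{-2J}=18^{-J}$. Summing over these sequences proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for \IIM]
Run $6\cdot18^J=n^{O(k/\eta)}$ trials for each triple. By~\eqref{eq:inQ} and Lemma~\ref{lem:tangent}, a candidate $X(t)$ recorded for any triple has $\gamma-\eta\le F_C(t)\le\gamma+17\eta$ for all $C\in\CCC$. By~\eqref{eq:sample}, its violation is at most $20\eta$.

With probability at least $1-e^{-3}$, some trial for the correct triple records a candidate. By~\eqref{eq:inQ}, \eqref{eq:guess}, and~\eqref{eq:sample}, its empirical spread is at least
\[
nF_V(t^*)-2\eta^2\ge(1-\eta)^2\opt_\III-2\eta\opt_\III\ge(1-4\eta)\opt_\III .
\]
So the returned strategy has spread at least $(1-5\eta)\opt_\III$. Including the sampling step, the success probability exceeds $2/3$.

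The constants leave room for finite precision. We round the lines defining $\psi$ downwards, preserving the stated bounds on $\psi$. We compute each $\ell_C^y$ to within $\eta$ on $\QQQ$. This adds $\eta$ to the violation and replaces $13\eta$ by $12\eta$, which still gives~\eqref{eq:progress}. Each term of $\Phi$ is at least $(\sqrt{t_u^*}-\sqrt{y_u})^2\ge y_u/2-t_u^*$, so $y(V)\le2\Phi+2k$. Hence storing $y$ with relative error $1/\poly(n/\eta)$ changes $\Phi$ by less than one in total over the first $2J+1$ guided updates, and the definition of $J$ allows for this. Finally, we round the output down with relative error at most $\eta$. All numbers then have polynomially many bits, the violation is at most $22\eta\le\eps$, and the spread is at least $(1-\eps)\opt_\III$.
\end{proof}

\subsection{Approximation Algorithm for \texorpdfstring{\PIM}{pIM}}
For lotteries it suffices to bound the size of the sets in the support.

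\begin{lemma}\label{lem:support}
There is a lottery in $\PPP$, supported on sets of size at most $s:=\lceil k/\eta\rceil$, with violation at most $2\eta$ and spread at least $\opt_\PPP/(1+\eta)$.
\end{lemma}
\begin{proof}
Let $p$ be an optimal fair lottery, and consider a set $S$ with $|S|>s$. In each live-edge graph, a uniformly random $s$-element subset of $S$ reaches any given node reached by $S$ with probability at least $s/|S|$. So some such subset $S'$ has $\sigma(S')\ge\sigma(S)s/|S|$. Replace the weight $p_S$ on $S$ by the weight $p_S|S|/s$ on $S'$.

Doing this for all large sets preserves the weighted size and does not decrease the weighted spread. The total weight removed and the total weight added are each at most $k/s\le\eta$. So each weighted coverage changes by at most $\eta$, and the total weight is at most $1+\eta$. Divide all weights by $1+\eta$ and put the remaining probability on $\emptyset$.
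\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for \PIM]
Maximize $\tilde\sigma$ over the lotteries in $\PPP$ that use sets of size at most $s$ and have empirical violation at most $4\eta$. This is a linear program with $n^{O(k/\eta)}$ variables. By Lemma~\ref{lem:support} and~\eqref{eq:sample}, its solution has violation at most $6\eta$ and spread at least $(1-\eta)(1+\eta)^{-2}\opt_\PPP\ge(1-3\eta)\opt_\PPP$.
\end{proof}

One of the heuristics of~\cite{BDG23} uses only sets of size at most $2k$. Sets of size $\Omega(k/\eps)$ are in fact necessary, without any complexity assumption. Let $\eps\le\alpha/6$ and $|U|=T:=\lfloor\alpha k/(6\eps)\rfloor$. Take one probe that returns a uniformly random singleton of $U$, and a second that always returns $U$. Seeding all of $U$ with probability $k/T$ gives both the value $\gamma=k/T\ge6\eps/\alpha$. A lottery on sets of size at most $T/2$ has $f_2-f_1\ge f_1$, so it cannot satisfy~\eqref{eq:star}. By Lemma~\ref{lem:probes}, it is not an $(\alpha,\eps)^+$-approximation.

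\section{Conclusion}
We studied how far the tolerance in ex-ante demographic parity can be reduced. Under the randomized Satisfiability Hypothesis, the exponent of the running time is $k/\eps$ up to a factor $(k/\eps)^{o(1)}$, for lotteries and for independent seeding. At tolerance zero, independent seeding is \ER-complete on deterministic networks with two communities, and its price of fairness can be finite but doubly exponential with three.

Our running time lower bound for independent seeding uses a number of communities that grows with $k/\eps$. We leave open the best exponent for a fixed number of communities, and whether the lower bounds extend to undirected networks or to the Linear Threshold model.

\end{document}
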